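# Strong Interference at High SNR

Claude

*Autonomous unpublished manuscript*

## Gaussian Networks with One Degree of Freedom and the Gap Above One

***Abstract:*** **This paper considers single-antenna Gaussian interference networks with constant real or complex gains, $L\ge2$ receivers, and an arbitrary assignment of messages to transmitters and receivers. Farsani's strong interference conditions for such networks require a chain of proportionalities among the rows of the gain matrix. We measure the failure of these proportionalities by an easily computed number $\varepsilon$, called the defect. Let $\psi(P)$ be the single-user capacity at power $P$. We prove that the sum capacity exceeds $\psi(P)$ by at least $\psi(\varepsilon^2P)/(12L(L-1))$ and by at most $(L-1)\psi(\varepsilon^2P)$. Both bounds hold up to additive constants that depend only on the size of the network and the range of its nonzero gains, and no set of gains is excluded. As a result, we determine all such networks with exactly one degree of freedom, and all those in which decoding every connected message has bounded loss. For the classical interference channel, there is one degree of freedom exactly when, for some ordering of the users, the upper triangle of the gain matrix agrees with a rank-one matrix. We also show that there is a gap above one degree of freedom. Its width is $\Theta(L^{-2})$ for general networks and $\Theta(L^{-1})$ when each message has a single destination. The classification extends to fully connected parallel networks.**

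# I. INTRODUCTION

An interference network is a single-hop system in which each message is known to some transmitters and requested by some receivers. Following Farsani [1], such a network is in the strong interference regime if its capacity region is achieved when every receiver decodes all the messages that reach it. For two users, the idea goes back to Carleial [2], Sato [3], and Han and Kobayashi [4]. For arbitrary topologies, sufficient conditions are given in [1, Th. 11], and [1, Lemma 2] converts them into constraints on Gaussian gains. Under these constraints, a receiver can remove the messages it knows, imitate another receiver whose remaining gains are proportional to its own, and repeat. Since the constraints include equalities, a small perturbation usually destroys them.

How much is lost by decoding everything when these equalities fail? In a fully connected network, decoding everything yields one degree of freedom (DoF). The question therefore includes the problem of finding all networks with exactly one DoF.

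Høst-Madsen and Nosratinia [5] conjectured that the fully connected Classical Interference Channel (CIC) has only one DoF. Cadambe and Jafar [6] proved this for three users under any one of six equalities among the gains. Cadambe, Jafar and Wang [7] disproved the conjecture for complex gains satisfying six conditions on the phases. These phase conditions exclude, in particular, every real matrix. The $K$-user CIC is now known to have $K/2$ DoF for almost all gains [9], and fewer when all gains are nonzero rationals [8]. Conditions for attaining $K/2$ are studied in [11], [12].

Less is known at the lower end. The closest result is due to Wu, Shamai and Verdú [10]. They studied the triangular three-user channel with rows $(1,0,0)$, $(1,\lambda,0)$, $(1,1,1)$, and showed that for $\lambda\ne0$ it has one DoF only when $\lambda=1$. The general formulas of [10], [11] are suprema over distributions and do not give a finite test. At finite SNR, the symmetric CIC is approximated in [13] outside an outage set of gains. To our knowledge, the channels with one DoF have not been classified, even for three users.

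In Section III, we define the defect $\varepsilon$ of a network. In Section IV, we prove that $\psi(\varepsilon^2P)$ determines the gain over a single link up to multiplicative and additive constants, uniformly over networks of a given size whose nonzero gains lie in a given range. A similar statement holds for the loss of decoding everything. Thus a chain of proportionalities is the only mechanism that keeps this loss bounded. In Section V, we specialize to the CIC and find the order of the smallest possible excess over one DoF. In Section VI, we treat parallel networks and determine when the inseparability found in [6] occurs for fully connected carriers with one DoF each. The results concern bounded loss; we do not characterize exact optimality at a fixed power.

The outer bound is a genie argument in the tradition of [3], [6] and [1]. The main contribution is the inner bound, which must work for every failure of proportionality, however arithmetically special. It draws on three known ideas:

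- the connection between DoF and sumsets [8], [10], [11];
- random selection of sets with few sums and almost no repeated differences, as in Ruzsa [14];
- random projection, as in Kaufman [15].

The new ingredient is a single outer code spread over several pairwise alignments. It lets each receiver resolve all of the alignments, provided that it can resolve any one of them.

# II. PRELIMINARIES

Let $\mathbb F=\mathbb R$ and $\kappa=1$, or $\mathbb F=\mathbb C$ and $\kappa=2$. Logarithms are binary, $\psi(x)=\frac\kappa2\log(1+x)$, $[n]=\{1,\dots,n\}$, and $e_t$ is the $t$-th coordinate vector.

The network has $N$ transmitters, $L\ge2$ receivers and $K$ independent messages. Receiver $j$ observes

$$Y_j=a_jX+Z_j,\qquad a_j=(a_{j1},\dots,a_{jN}),\qquad X\in\mathbb F^N,$$

where $Z_j$ is a standard Gaussian variable in $\mathbb F$. The gains are constant and known to all parties. Each transmitter has average power at most $P$.

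Message $k$ is known to the transmitters in $\Delta_k\subseteq[N]$. Receiver $j$ requests the messages in $D_j\subseteq[K]$, and every message is requested at least once. The network is *unicast* if every message is requested exactly once. The CIC is the case $N=L=K$ with $\Delta_k=D_k=\{k\}$.

For $T\subseteq[K]$, put $\Delta(T)=\bigcup_{k\in T}\Delta_k$, and let $a_j^T$ be the restriction of $a_j$ to $\Delta(T)$.

***Definition 1:*** *Message $k$ is connected to receiver $j$ if $a_j^{\{k\}}\ne0$. The set of messages connected to receiver $j$ is denoted by $S_j$. The network is fully connected if all gains are nonzero. It is $B$-bounded if every nonzero gain has modulus in $[1/B,B]$.*

As in [1], we assume $D_j\subseteq S_j$, since a message violating this has rate zero. Every network is $B$-bounded for some $B$, and fixed ratios between the powers can be absorbed into the gains.

Throughout, $c$ and $C$ denote positive constants that depend only on $N,K,L,B$. Their values may change from line to line.

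Let $\mathcal C(P)$ be the capacity region. Write $R(S)=\sum_{k\in S}R_k$, and let $C_S(P)$ be the maximum of $R(S)$ over $\mathcal C(P)$. The sum capacity is $C_\Sigma=C_{[K]}$, and

$$\mathrm{DoF}=\limsup_{P\to\infty}\frac{C_\Sigma(P)}{\psi(P)}.$$

All our lower bounds also hold for the lower limit.

## ➢ New Lemmas

The first lemma is a quantitative way of choosing a point in general position.

***Lemma 1)*** *Let $\ell_1,\dots,\ell_p$ be affine $\mathbb F$-valued functions on a convex set $\Omega$. Suppose that for each $r$ there is $x_r\in\Omega$ with $|\ell_r(x_r)|\ge h_r>0$. Then some $x\in\Omega$ satisfies $|\ell_r(x)|\ge h_r/(4p^2)$ for all $r$.*

*Proof of Lemma 1)* Let $\tau_1,\dots,\tau_p$ be independent and uniform on $(0,1]$, and put $x=\sum_q\tau_qx_q/\sum_q\tau_q$. Conditioning on all the $\tau_q$ except $\tau_r$ gives

$$\Pr\Big(\Big|\sum_q\tau_q\ell_r(x_q)\Big|<\frac{h_r}{4p}\Big)\le\frac1{2p}.$$

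With probability at least $1/2$, none of these $p$ events occurs. Since $\sum_q\tau_q\le p$, the claim follows. ■

A *beam* for message $k$ is a vector $b\in\mathbb F^N$ supported on $\Delta_k$. Apply Lemma 1 on the unit ball of such vectors, with suitable coordinate vectors as the points $x_r$. It follows that every message $k$ has a beam satisfying

$$\|b\|\le1,\qquad |a_jb|\ge c\quad\text{whenever }k\in S_j. \tag{1}$$

In particular, any one message can be sent alone at rate at least $\psi(P)-C$.

The second lemma supplies the code. For $u,v\in[8]^{s\times n}$ and a coefficient vector $\beta=(\beta_l,\beta_l')_{l\in[s]}$, define

$$y_\beta(u,v)=\big(\beta_l\,e_{u_{lt}}+\beta_l'\,e_{v_{lt}}\big)_{l\in[s],\,t\in[n]}\in\mathbb F^{8sn}.$$

We refer to the positions with a given index $l$ as block $l$. The vector $\beta$ is *symmetric* if $\beta_l=\beta_l'$ for all $l$. It is *$d$-asymmetric* if $|\beta_l|\ge d$ for all $l$ and $|\beta_l-\beta_l'|\ge d$ for at least one $l$.

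***Lemma 2)*** *Let $1\le s\le L$ and $d>0$, and fix at most $L$ coefficient vectors that are $d$-asymmetric. For every $n$, there are words $u(1),\dots,u(U)\in[8]^{s\times n}$ and a subset $\mathcal G$ of $\mathcal M=[U]\times[8]^{s\times n}$ with the following properties.*

1. *$\log|\mathcal M|\le\frac{45}8sn+1$.*
2. *$|\mathcal M\setminus\mathcal G|\le Ce^{-cn}|\mathcal M|$.*
3. *For any symmetric $\beta$, the vector $y_\beta(u(m),v)$ takes at most $2^{-0.49n}|\mathcal M|$ values as $(m,v)$ ranges over $\mathcal G$.*
4. *Let $\beta$ be one of the fixed vectors. If $(m,v)\in\mathcal G$, $(m',v')\in\mathcal M$ and $m'\ne m$, then $y_\beta(u(m),v)$ and $y_\beta(u(m'),v')$ differ by at least $d$ in some coordinate.*

*Proof of Lemma 2)* Set

$$\eta=\frac1{100(2s+3)},\qquad r=\frac{17s}8+\frac12-(s+3)\eta,\qquad U=\lceil2^{rn}\rceil.$$

Then $\log|\mathcal M|\le(\frac{41s}8+\frac12)n+1$, which gives Property 1. Call $(u,v)$ *typical* if, in each block, the fraction of positions with $u_{lt}=v_{lt}$ is within $\eta$ of $1/8$.

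Consider one of the fixed vectors $\beta$. Call block $l$ *revealing* if $|\beta_l-\beta_l'|\ge d$, and *blind* otherwise. In a blind block,

$$|\beta_l+\beta_l'|\ge2|\beta_l|-d\ge d.$$

Let $A_\beta(u,v)$ be the set of words $u'$ such that:

- in revealing blocks, $u'_{lt}=u_{lt}$ wherever $u_{lt}\ne v_{lt}$;
- in blind blocks, $u'_{lt}\in\{u_{lt},v_{lt}\}$ everywhere.

Suppose $u'\notin A_\beta(u,v)$, and let $v'$ be arbitrary. Consider $y_\beta(u,v)-y_\beta(u',v')$ at a position $(l,t)$ where membership fails. If the block is revealing, the coordinate numbered $u_{lt}$ equals $\beta_l$ or $\beta_l-\beta_l'$. If the block is blind, the coordinate numbered $u'_{lt}$ equals $-\beta_l$ or $-\beta_l-\beta_l'$. In every case its modulus is at least $d$.

For typical $(u,v)$, a blind block allows at most $2^{(7/8+\eta)n}$ choices of $u'$. A revealing block allows at most $8^{(1/8+\eta)n}$ choices, which is a smaller bound. Since at least one block is revealing,

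$$|A_\beta(u,v)|\le2^{n(7s/8-1/2+(s+2)\eta)}. \tag{2}$$

Now draw the words $u(m)$ independently and uniformly. Let $\mathcal G$ consist of the pairs $(m,v)$ such that $(u(m),v)$ is typical and no $u(m')$ with $m'\ne m$ lies in $A_\beta(u(m),v)$ for any of the fixed $\beta$. Property 4 then holds by construction. By Hoeffding's inequality and (2), a given pair lies outside $\mathcal G$ with probability at most

$$2se^{-2\eta^2n}+L\,2^{n(r+7s/8-1/2+(s+2)\eta-3s)}=2se^{-2\eta^2n}+L2^{-\eta n}.$$

Hence some choice of words has Property 2.

For symmetric $\beta$, the vector $y_\beta(u,v)$ depends only on the array of unordered pairs $\{u_{lt},v_{lt}\}$. An array that comes from a typical pair has at least $2^{(7/8-\eta)sn}$ preimages among all $2^{6sn}$ pairs $(u,v)$. So there are at most $2^{(41/8+\eta)sn}$ such arrays. The ratio of this bound to $|\mathcal M|$ is at most

$$2^{-n(1/2-(2s+3)\eta)}=2^{-0.49n}.$$

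This is Property 3. ■

***Remark 1)*** The saving in Property 3 is a fraction of order $1/s$ of $\log|\mathcal M|$. The lemma covers the case $\beta_l'=-\beta_l$, in which a receiver sees differences instead of sums.

# III. A MEASURE OF DEPARTURE FROM STRONG INTERFERENCE

We first describe the sets of messages at which the process of imitating other receivers stops.

***Definition 2)*** **Obstacles and Defect**

*For a receiver $i$ and a nonempty set $T$ of messages, let*

$$\delta_i(T)=\min_{j:\,D_j\cap T\ne\emptyset}\ \min_{\alpha\in\mathbb F}\ \big\|a_j^T-\alpha a_i^T\big\|. \tag{3}$$

*The set $T$ is an obstacle for $i$ if $\delta_i(T)>0$. The defect of a nonempty message set $S$ is*

$$\varepsilon(S)=\min_{i\in[L]}\ \max_{\emptyset\ne T\subseteq S}\delta_i(T).$$

*We put $\varepsilon(\emptyset)=0$. The defect of the network is $\varepsilon=\varepsilon([K])$.*

Note that $\delta_i(T)\le B\sqrt N$. Also, an obstacle for $i$ contains no message requested by $i$.

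The maximum over $T$ can be found greedily. Fix $i$ and put $T_1=S$. As long as $T_r\ne\emptyset$, let $j_r$ attain the minimum in $\delta_i(T_r)$, and put

$$T_{r+1}=T_r\setminus D_{j_r}. \tag{4}$$

The receivers $j_r$ are distinct, so there are at most $L$ steps.

***Lemma 3)*** *The maximum of $\delta_i(T)$ over nonempty $T\subseteq S$ equals $\max_r\delta_i(T_r)$.*

*Proof of Lemma 3)* Given $T$, let $r$ be the last index with $T\subseteq T_r$. Then $D_{j_r}$ meets $T$. Deleting coordinates cannot increase the norm in (3), so $\delta_i(T)\le\delta_i(T_r)$. ■

Thus $\varepsilon(S)=0$ exactly when some receiver $i$ admits a chain of proportionalities $a_{j_r}^{T_r}=\alpha_ra_i^{T_r}$ that exhausts $S$. When the comparisons in [1, Th. 11] are between single receivers and are enforced through [1, Lemma 2], each receiver $j$ has such a chain for $S_j$, with all $|\alpha_r|\le1$. Definition 2 drops the bound on the multipliers and allows the chain to belong to any receiver.

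***Definition 3)*** **Loss of Decoding All Connected Messages**

*Let $\mathcal R(P)$ be the capacity region when each $D_j$ is replaced by $S_j$. The loss $\Gamma(P)$ is the least $g\ge0$ such that $\big((R_k-g)^+\big)_{k\in[K]}\in\mathcal R(P)$ for every $R\in\mathcal C(P)$.*

The strong interference regime of [1, Def. 4] is the case $\Gamma(P)=0$.

# IV. GENERAL GAUSSIAN INTERFERENCE NETWORKS

Our main result is the following.

***Theorem 1)*** **The Gain over a Single Link**

*For every $B$-bounded network, every nonempty message set $S$ and every $P>0$,*

$$\frac{\psi\big(\varepsilon(S)^2P\big)}{12L(L-1)}-C\ \le\ C_S(P)-\psi(P)\ \le\ (L-1)\,\psi\big(\varepsilon(S)^2P\big)+C. \tag{5}$$

In particular, the gain of the sum capacity over one link is bounded up to powers of order $\varepsilon^{-2}$, and it grows logarithmically beyond that point.

## IV.A) Outer Bound

*Proof of the upper bound in Theorem 1)* Let $i$ attain $\varepsilon(S)$, and construct the sets (4). Write

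$$a_{j_r}^{T_r}=\alpha_ra_i^{T_r}+q_r,\qquad\|q_r\|\le\varepsilon(S),$$

and extend $q_r$ by zeros outside $\Delta(T_r)$. If $a_i^{T_r}=0$, take $\alpha_r=0$. Otherwise take the orthogonal projection, for which $|\alpha_r|\le B^2\sqrt N$. If $j_r=i$, then $q_r=0$.

Introduce a virtual receiver $\tilde Y$ with components

$$\tilde Y_0=a_iX+\frac{\tilde Z_0}{2B^2\sqrt N},\qquad\tilde Y_r=q_rX+\frac{\tilde Z_r}2,$$

where the noises are independent and standard.

The row $a_{j_r}-\alpha_ra_i-q_r$ vanishes on $\Delta(T_r)$. Its product with $X$ is therefore a function of the messages $M_{T_r^c}$, where the complement is taken in $[K]$. The noise in $\alpha_r\tilde Y_0+\tilde Y_r$ has variance at most $1/2$. Hence, given $M_{T_r^c}$, the output $Y_{j_r}$ is a stochastically degraded version of $\tilde Y$.

For reliable codes of length $n$, Fano's inequality now gives

$$nR(T_r\setminus T_{r+1})\le I\big(M_{T_r\setminus T_{r+1}};\tilde Y^n\,\big|\,M_{T_r^c}\big)+o(n).$$

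Sum over $r$ using the chain rule, and bound the entropy of each component of $\tilde Y$ by that of a Gaussian variable. At most $L-1$ of the rows $q_r$ are nonzero, so

$$R(S)\le\psi(CP)+(L-1)\,\psi\big(4N\varepsilon(S)^2P\big).$$

This implies the upper bound. ■

## IV.B) Inner Bound

The next lemma converts an obstacle into coefficients to which Lemma 2 applies.

***Lemma 4)*** *Let $\delta_i(T)\ge\delta>0$. Let $1\le s\le L$, and suppose that $s\ge\min(|T|-1,L-1)$. Then there are messages $k_0,\dots,k_s\in T$, not necessarily distinct, and beams $b_0,\dots,b_s$ for them, of norm at most $C$, such that:*

1. *$a_ib_0=a_ib_1=\dots=a_ib_s$;*
2. *$|a_jb_l|\ge c$ whenever $k_l\in S_j$;*
3. *every receiver $j$ that requests one of $k_0,\dots,k_s$ has $|a_j(b_l-b_0)|\ge c\delta$ for some $l$.*

*Proof of Lemma 4)* Suppose first that some $k\in T$ is not connected to $i$. Take every $k_l$ equal to $k$, choose $b_0$ as in (1), and put $b_l=2b_0$ for $l\ge1$. All three properties hold, because $\delta\le B\sqrt N$.

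Now suppose that $T\subseteq S_i$. For $k\in T$, let $\Omega_k$ be the convex set of beams $b$ for $k$ with $a_ib=1$ and $\|b\|\le1+B+B^2$. Choose $o_k\in\Omega_k$ with $\|o_k\|\le B$ by scaling a coordinate vector. For each $t\in\Delta_k$, the vector $o_{kt}=e_t+(1-a_{it})o_k$ also lies in $\Omega_k$. For every $\alpha\in\mathbb F$,

$$a_{jt}-\alpha a_{it}=(a_jo_{kt}-\alpha)-(1-a_{it})(a_jo_k-\alpha).$$

Therefore

$$|a_{jt}-\alpha a_{it}|\le(2+B)\max_{b\in\Omega_k}|a_jb-\alpha|,\qquad t\in\Delta_k. \tag{6}$$

List $T$ as $k_0,\dots,k_p$. If $|T|=1$, list its element twice, so that $p=1$. Let $\Omega=\prod_{l=0}^p\Omega_{k_l}$. If $k_l\in S_j$, then (6) with $\alpha=0$ shows that $|a_jb_l|\ge c$ at some point of $\Omega$.

Next, let $D_j$ meet $T$, and put

$$\mu_j=\max_{l\ge1}\max_\Omega|a_j(b_l-b_0)|,\qquad\alpha=a_jo_{k_0}.$$

For $l\ge1$, we have $|a_jb-\alpha|\le\mu_j$ on $\Omega_{k_l}$. Comparison with $o_{k_1}$ gives $|a_jb-\alpha|\le2\mu_j$ on $\Omega_{k_0}$. By (6),

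$$\delta\le\|a_j^T-\alpha a_i^T\|\le2\sqrt N(2+B)\mu_j.$$

Hence there is an index $l(j)\ge1$ such that $|a_j(b_{l(j)}-b_0)|\ge c\delta$ at some point of $\Omega$.

By Lemma 1, a single point of $\Omega$ satisfies all these lower bounds, with a smaller $c$. Keep the index $0$ and the indices $l(j)$. There are at most $\min(p,L-1)\le s$ of the latter, because $D_i\cap T=\emptyset$. Repeat one of them if necessary to obtain exactly $s$. ■

***Proposition 1)*** *Let $S$ be a nonempty message set, and let $1\le s\le L$ and $\delta>0$. Suppose that every receiver $i$ with $D_i\cap S\ne\emptyset$ has an obstacle $T\subseteq S$ with $\delta_i(T)\ge\delta$ and $\min(|T|-1,L-1)\le s$. Then*

$$C_S(P)\ge\psi(P)+\frac{\psi(\delta^2P)}{12Ls}-C.$$

*Proof of Proposition 1)* The full proof is in the Appendix. The scheme has three steps.

1. For each receiver, one code from Lemma 2 is placed on the beams of Lemma 4. That receiver sees fewer signals than there are message tuples, while the receivers that request these messages can still recover them.
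2. One further stream fills the remaining signal levels.
3. A random linear functional maps the whole construction into a single channel use. ■

*Proof of the lower bound in Theorem 1)* If $\varepsilon(S)=0$, send one message on the beam (1). Otherwise, apply Proposition 1 with $\delta=\varepsilon(S)$ and $s=L-1$. ■

## IV.C) Decoding All Connected Messages

We can now answer the question raised in the Introduction.

***Theorem 2)*** *Let $\varepsilon_*=\max_j\varepsilon(S_j)$. For every $B$-bounded network and every $P>0$,*

$$\frac{\psi(\varepsilon_*^2P)}{12KL(L-1)}-C\ \le\ \Gamma(P)\ \le\ (L-1)\,\psi(\varepsilon_*^2P)+C.$$

*For a fixed network, the loss is therefore bounded in $P$ if every $S_j$ has zero defect. Otherwise it is of order $\log P$.*

*Proof of Theorem 2)* Every point of $\mathcal R(P)$ satisfies $R(S_j)\le\psi(P)+C$. Consequently,

$$C_{S_j}(P)\le\psi(P)+C+K\Gamma(P).$$

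The lower bound now follows from Theorem 1.

For the upper bound, send each message with a Gaussian codebook of power $P/K$ on its beam (1). Each connected message is received with power at least $cP$. By the coding theorem for the Gaussian multiple access channel [17], $\mathcal R(P)$ contains every nonnegative $R$ with $R(S_j)\le\psi(cP)$ for all $j$.

By Theorem 1, every $R\in\mathcal C(P)$ satisfies $R(S_j)\le\psi(cP)+g$, where $g=(L-1)\psi(\varepsilon_*^2P)+C$. Finally,

$$\sum_{k\in S_j}(R_k-g)^+\le\big(R(S_j)-g\big)^+\le\psi(cP).$$

Hence $\Gamma(P)\le g$. ■

***Remark 2)*** In a fully connected network, $\varepsilon_*=\varepsilon$. A chain at one receiver is then necessary and sufficient for bounded loss. The conditions of [1] for zero loss ask for a chain at every receiver.

# V. NETWORKS WITH ONE DEGREE OF FREEDOM

By Theorem 1, a network has one DoF if and only if $\varepsilon=0$. In that case $C_\Sigma(P)-\psi(P)$ is bounded, so intermediate growth such as $\log\log P$ cannot occur.

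## V.A) The Classical Interference Channel

***Corollary 1)*** *A $K$-user CIC with nonzero direct gains has one DoF if and only if its users can be numbered so that, for some scalars $\alpha_j$ and $\lambda_k$,*

$$a_{jk}=\alpha_j\lambda_k\qquad\text{for all }j\le k. \tag{7}$$

*Proof of Corollary 1)* Suppose that (7) holds. Then $\alpha_1\ne0$. For any nonempty $T$, the receiver $j=\min T$ satisfies $a_j^T=(\alpha_j/\alpha_1)a_1^T$. Thus $\varepsilon=0$.

Conversely, let receiver $i$ attain $\varepsilon=0$. Number the users in the order $j_1,j_2,\dots$ given by (4), and take $\lambda_k=a_{ik}$. ■

For the fully connected three-user CIC, the only possible obstacle for receiver $i$ is the pair of the other two messages. Hence $c\mu\le\varepsilon\le C\mu$, where

$$\mu=\min_{\{i,j,k\}=\{1,2,3\}}|a_{ij}a_{jk}-a_{ik}a_{jj}|.$$

Proposition 1 with $s=1$, together with Theorem 1, gives

$$\tfrac1{36}\psi(\mu^2P)-C\ \le\ C_\Sigma(P)-\psi(P)\ \le\ 2\psi(\mu^2P)+C.$$

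The equation $\mu=0$ says that one of the six conditions of [6] holds. Those sufficient conditions are therefore also necessary.

## V.B) The Gap Above One

Let $\gamma_L$ be the infimum of $\mathrm{DoF}-1$ over all networks with $L$ receivers and more than one DoF. The gains and the numbers of transmitters and messages are unrestricted. Let $\gamma_L^{\rm u}$ be the same infimum over unicast networks.

***Theorem 3)*** *For $L\ge3$,*

$$\frac1{12L(L-1)}\le\gamma_L\le\frac1{L(L-1)-1},\qquad\qquad\frac1{24L}\le\gamma_L^{\rm u}\le\frac1{L-1}.$$

*The upper bounds hold even for fully connected networks without transmitter cooperation whose gains all lie in $\{1,2\}$. In the unicast case, the network may be taken to be a CIC.*

*Proof of Theorem 3)* The lower bound on $\gamma_L$ follows from Theorem 1. The upper bounds are proved in Examples 1 and 2 below. It remains to bound $\gamma_L^{\rm u}$ from below.

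Consider a unicast network with $\varepsilon>0$, and let $j(k)$ be the destination of message $k$. Every receiver has an obstacle. If every receiver has one of size at most three, apply Proposition 1 with $S=[K]$ and $s=2$.

Otherwise, some receiver $i$ has an inclusion-minimal obstacle $T$ of size $m\ge4$. No singleton in $T$ is an obstacle for $i$, so

$$a_{j(k)}^{\{k\}}=\alpha_ka_i^{\{k\}},\qquad k\in T.$$

Both $\alpha_k$ and $a_i^{\{k\}}$ are nonzero, because $k$ is connected to $j(k)$.

Draw an arc $k\to l$ in $T$ when $a_{j(k)}^{\{l\}}\ne\alpha_ka_i^{\{l\}}$. A nonempty subset of $T$ is an obstacle for $i$ exactly when each of its elements has an arc into that subset. So $T$ contains a directed cycle, and by minimality every directed cycle passes through all of $T$. An additional arc would create a shorter cycle. We may therefore identify $T$ with $\mathbb Z_m$ so that the only arcs are $k\to k+1$.

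Fix $k$, and let $Q=\{k-1,k+1\}$. Since $m\ge4$, there is no arc inside $Q$. Thus $a_{j(k-1)}^Q$ and $a_{j(k+1)}^Q$ are nonzero multiples of $a_i^Q$. On the other hand, $a_{j(k)}^Q$ is not a multiple of $a_i^Q$. Indeed, its part on $\Delta_{k-1}$ forces the multiplier to be $\alpha_k$, and the arc $k\to k+1$ rules this out. It follows that $Q$ is an obstacle for $j(k)$.

Every receiver that requests a message of $T$ therefore has an obstacle of size two inside $T$. Apply Proposition 1 with $S=T$ and $s=1$. In both cases, $\mathrm{DoF}\ge1+1/(24L)$. ■

## V.C) Examples

The first two examples use an averaging argument familiar from directed cycles in index coding [16]. If every set of $K-1$ messages has zero defect, then adding the $K$ corresponding upper bounds in (5) gives

$$\mathrm{DoF}\le\frac K{K-1}. \tag{8}$$

***Example 1:*** **A CIC with excess of order $1/L$**

Take $L\ge3$ users, indexed modulo $L$. Let $a_{j,j+1}=2$, and let all other gains equal one.

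For a receiver $i$, choose $k\notin\{i,i+1\}$. On the pair $(i+1,k)$, row $i$ is $(2,1)$, while each of rows $i+1$ and $k$ is $(1,1)$ or $(1,2)$. This pair is an obstacle for $i$, so $\mathrm{DoF}>1$.

Now delete any message $p$. Row $p-1$ consists of ones on the remaining set. Every nonempty subset $T$ of that set contains some $j$ with $j+1\notin T$, and row $j$ consists of ones on $T$. So the remaining set has zero defect. By (8), $\mathrm{DoF}\le1+1/(L-1)$.

***Example 2:*** **A multicast network with excess of order $1/L^2$**

Take $L\ge3$ receivers and one message for each ordered pair $(p,q)$ of distinct receivers. Message $(p,q)$ has its own transmitter and is requested by every receiver except $p$. Its gain is two at receiver $q$ and one elsewhere.

Let $E_p=\{(p,q):q\ne p\}$. Row $p$ is constant on $E_p$, and no other row is. Thus $E_p$ is an obstacle for $p$, and $\mathrm{DoF}>1$.

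Delete any message $(p,q)$, and let $T$ be a nonempty set of the remaining messages. If $T\not\subseteq E_p$, then receiver $p$ requests a message of $T$. If $T\subseteq E_p$, then receiver $q$ requests all of $T$, and $a_q^T=a_p^T$. In either case $\delta_p(T)=0$. By (8), $\mathrm{DoF}\le1+1/(L(L-1)-1)$.

***Example 3:*** **The broadcast channel with cognitive relays**

Consider the Gaussian network of [1, Eq. (94)], with nonzero gains. In the notation used there,

$$Y_1=a_BX_B+a_1X_1+a_2X_2+Z_1,\qquad Y_2=b_BX_B+b_1X_1+b_2X_2+Z_2.$$

For $k=1,2$, receiver $k$ requests a private message known to transmitters $k$ and $B$. Transmitter $B$ also sends a common message. The only possible obstacle for each receiver is the private message of the other. By Theorem 2, decoding everything has bounded loss if and only if $a_2b_B=a_Bb_2$ or $a_1b_B=a_Bb_1$.

# VI. PARALLEL NETWORKS

Cadambe and Jafar [6] exhibited two carriers that have one DoF each but three DoF when used together. Our method determines when joint coding raises the DoF of such carriers.

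Consider $F$ fully connected $B$-bounded carriers with rows $a_j(f)$, $f\in[F]$, and independent noises. Each transmitter has power $P$ on each carrier. Replace (3) by

$$\delta_i(T)=\min_{j:\,D_j\cap T\ne\emptyset}\ \max_{f\in[F]}\ \min_{\alpha\in\mathbb F}\big\|a_j^T(f)-\alpha a_i^T(f)\big\|,$$

and define $\varepsilon$ as before. Constants may now also depend on $F$.

***Theorem 4)*** *For these parallel networks and every $P>0$,*

$$\frac{\psi(\varepsilon^2P)}{12L(L-1)}-C\ \le\ C_\Sigma(P)-F\psi(P)\ \le\ F(L-1)\,\psi(\varepsilon^2P)+C.$$

*In particular, a fully connected parallel CIC has exactly $F$ DoF in total if and only if one numbering of the users gives the form (7) on every carrier. The scalars in (7) may depend on the carrier.*

*Proof of Theorem 4)* See the Appendix. ■

Consequently, for fully connected CIC carriers with one DoF each, joint coding increases the DoF exactly when the carriers have no such numbering in common.

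# CONCLUSION

For single-antenna Gaussian networks with constant gains, the proportionalities behind the strong interference conditions of [1] are also necessary in the following sense. Decoding all connected messages has bounded loss exactly when each connected message set is exhausted by a chain at some receiver. When the nonzero gains lie in a fixed range, the defect measures this loss at every SNR, up to multiplicative and additive constants.

The same criterion identifies all networks with one DoF. The gap above one has order $L^{-2}$ in general and order $L^{-1}$ for unicast networks. We have not determined the best constants in these gaps, and the proofs do not cover receivers with several antennas.

# APPENDIX

➢ ***Proof of Proposition 1***

Call a receiver *active* if it requests a message of $S$. Messages outside $S$ are given rate zero. Put

$$n=\Big\lfloor\frac{8\,\psi(\delta^2P)}{45Ls}\Big\rfloor.$$

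If $n$ is below a sufficiently large constant, then $\psi(\delta^2P)\le C$, and sending one message proves the claim. We therefore assume that $n$ is large. In particular, $\delta^2P\ge1$, and so $P\ge c$.

*Step 1: One code for each active receiver.* For an active receiver $i$, take the messages and beams of Lemma 4. At receiver $j$ they produce the coefficients

$$\beta_l=a_jb_0,\qquad\beta_l'=a_jb_l,\qquad l\in[s].$$

Choose $d=c\delta$ small enough that both lower bounds in Lemma 4 are at least $d$. The coefficient vector of receiver $i$ is symmetric. The vector of any receiver that is connected to $k_0$ and requests one of $k_0,\dots,k_s$ is $d$-asymmetric. Apply Lemma 2 to these asymmetric vectors, obtaining $\mathcal G_i\subseteq\mathcal M_i$.

An element $(m,v)$ of $\mathcal M_i$ consists of $s+1$ *streams*. The index $m$ belongs to message $k_0$, and row $l$ of $v$ belongs to message $k_l$.

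We claim the following separation property. If $(m,v)\in\mathcal G_i$, and $(m',v')$ differs from it in a stream requested by $j$, then the two corresponding vectors at receiver $j$ differ by at least $d$ in some coordinate.

If $m'\ne m$ and $k_0\in S_j$, this is Property 4 of Lemma 2. Otherwise the index contributes nothing to the difference, and the requested stream that differs must be some row $l$ of $v$. Block $l$ of the difference then has a coordinate of modulus $|a_jb_l|\ge d$. This proves the claim.

*Step 2: Concatenation and the additional stream.* Let $\mathcal M=\prod_i\mathcal M_i$ and $\mathcal G=\prod_i\mathcal G_i$, where the products are over the active receivers. For $x\in\mathcal M$, let $y_j(x)$ be the concatenation of the vectors at receiver $j$. The separation property carries over.

For an active receiver $j$, use Property 3 on its own code and the trivial count on the other codes. This gives

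$$1\le|y_j(\mathcal G)|\le V:=2^{-0.49n}|\mathcal M|.$$

Choose any $k_*\in S$ and a beam $b_*$ for it satisfying (1). Give $k_*$ one more stream $w\in[W]$, where $W=\lceil2^{\psi(P)}/V\rceil$. By Property 1, $\log|\mathcal M|\le\psi(\delta^2P)+L$. Hence

$$V\le C(\delta^2P)^{\kappa/2},\qquad VW\le CP^{\kappa/2},\qquad\log(|\mathcal M|W)\ge\psi(P)+0.49n. \tag{9}$$

All streams are taken independent and uniform.

*Step 3: Projection.* Let $g_{ilt}(h)$, for $h\in[8]$, and $g_*(w)$, for $w\in[W]$, be independent standard Gaussian variables in $\mathbb F$. They are independent of the streams and the noise. Denote the whole collection by $G$. Marking the code of receiver $i$ by a superscript, define the input for one channel use by

$$X=\rho\Big[\sum_{i,l,t}\Big(b_0^i\,g_{ilt}\big(u^i_{lt}(m^i)\big)+b_l^i\,g_{ilt}\big(v^i_{lt}\big)\Big)+b_*\,g_*(w)\Big].$$

Because of the supports of the beams, each transmitter uses only messages that it knows. We have $\mathbb E\|X\|^2\le Cn\rho^2$, so we can take $\rho^2=cP/n$ with $\mathbb E\|X\|^2\le P/4$. The output is

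$$Y_j=\rho\big[g\cdot y_j(x)+(a_jb_*)\,g_*(w)\big]+Z_j,$$

where $g$ is the vector of the variables $g_{ilt}(h)$.

*Step 4: Equivocation.* Fix an active receiver $j$, and let $\Theta_j$ denote all the streams that it requests. Define $\zeta=\lceil|Z_j|\rceil$. Let $J=x$ if $x\notin\mathcal G$, and let $J$ be a fixed extra symbol otherwise. By Properties 1 and 2,

$$H(\zeta)+H(J)\le C+Ce^{-cn}\log|\mathcal M|\le C.$$

Put $\mathcal Y=y_j(\mathcal G)$ if $x\in\mathcal G$, and $\mathcal Y=\{y_j(x)\}$ otherwise. The set $\mathcal Y$ is determined by $J$ and has at most $V$ elements. Given $J$, each of its elements determines the requested streams other than $w$, by the separation property.

Call $(y',w')\in\mathcal Y\times[W]$ a *candidate* if

$$\big|Y_j-\rho[g\cdot y'+(a_jb_*)g_*(w')]\big|\le\zeta.$$

If $k_*\notin S_j$, the component $w'$ is omitted. The set of candidates is a function of $(Y_j,G,\zeta,J)$, and it contains the true pair.

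A pair that gives a wrong value of $\Theta_j$ is of one of two kinds. Either $w'\ne w$, or else $\|y'-y_j(x)\|\ge d$. Given $(x,w,Z_j)$, its noiseless signal differs from the true one by a centered Gaussian variable. The standard deviation is at least $c\rho$ for the first kind and at least $\rho d$ for the second. For the pair to be a candidate, this difference must have modulus at most $2\zeta$.

A standard Gaussian variable in $\mathbb F$ has modulus at most $z$ with probability at most $z^\kappa$. By (9), the expected number of wrong candidates is therefore at most

$$C\,\mathbb E[\zeta^\kappa]\Big(\frac{VW}{\rho^\kappa}+\frac V{(\rho d)^\kappa}\Big)\le Cn^{\kappa/2}.$$

The entropy $H(\Theta_j\mid Y_j,G,\zeta,J)$ is at most the expected logarithm of the number of values of $\Theta_j$ given by the candidates. Jensen's inequality now yields

$$H(\Theta_j\mid Y_j,G)\le H(\zeta)+H(J)+\log\big(1+Cn^{\kappa/2}\big)\le C\log n.$$

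*Step 5: Rates.* By Markov's inequality, we can fix a value of $G$ for which $\mathbb E\|X\|^2<P$ and $\sum_jH(\Theta_j\mid Y_j)\le C\log n$.

Let $\Xi_k$ be the tuple of streams belonging to message $k$. The $\Xi_k$ are independent symbols from finite alphabets. Encode each message with an i.i.d. codebook over its alphabet, and apply the map of Step 3 in each channel use. Each receiver decodes each requested message separately, treating the others as noise. The usual random coding argument [17] achieves the rates

$$R_k=\min_{j:\,k\in D_j}I(\Xi_k;Y_j)\ge H(\Xi_k)-C\log n.$$

By (9),

$$R(S)\ge\psi(P)+0.49n-C\log n\ge\psi(P)+0.47n-C.$$

Since $0.47\cdot8/45>1/12$, the proposition follows. ■

➢ ***Proof of Theorem 4***

For the upper bound, construct the sets (4) using the new $\delta_i$, and form the virtual receiver of Section IV.A on each carrier. There are $F$ components of type $\tilde Y_0$, and at most $F(L-1)$ other components that carry a signal. The same chain rule argument gives the stated bound.

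For the lower bound, one message alone achieves $F\psi(P)-C$. So we may assume that $\varepsilon>0$ and that the integer $n$ above, with $\delta=\varepsilon$ and $s=L-1$, is large.

For each active receiver $i$, choose $T$ with $\delta_i(T)\ge\varepsilon$. Fix $k_0\in T$ and $t_0\in\Delta_{k_0}$. For each $j$ with $D_j\cap T\ne\emptyset$, the definition of $\delta_i$ gives a carrier $f$, a message $k\in T$ and a transmitter $t\in\Delta_k$ such that

$$\Big|\frac{a_{jt}(f)}{a_{it}(f)}-\frac{a_{jt_0}(f)}{a_{it_0}(f)}\Big|\ge\frac\varepsilon{B\sqrt N}.$$

Create one block for this $j$. It is sent on carrier $f$, with beam $e_{t_0}/a_{it_0}(f)$ for $k_0$ and beam $e_t/a_{it}(f)$ for $k$. Repeat blocks, if necessary, until there are $L-1$ of them.

All resulting coefficients have modulus at least $B^{-2}$. They are symmetric at receiver $i$, and $c\varepsilon$-asymmetric at every receiver that requests a message of $T$. Lemma 2 therefore gives the separation property and the count $V$ exactly as in Steps 1 and 2.

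Take $W=\lceil2^{F\psi(P)}/V\rceil$, so that $VW\le CP^{\kappa F/2}$. Send the additional stream on every carrier, with independent variables $g_*^f(w)$. Put $\zeta=\lceil\max_f|Z_j(f)|\rceil$, and require a candidate to pass the test of Step 4 on every carrier.

The projections on different carriers are independent. So a pair with $w'\ne w$ is a candidate with probability at most $(C\zeta/\rho)^{\kappa F}$. Any other wrong pair is separated by $d$ on some carrier, and is a candidate with probability at most $(2\zeta/(\rho d))^\kappa$. The expected number of wrong candidates is thus at most $Cn^{\kappa F/2}$. Step 5 gives

$$C_\Sigma(P)\ge F\psi(P)+0.47n-C,$$

which is the required bound.

Finally, the proof of Corollary 1 applies to all carriers at once, since the order produced by (4) does not depend on the carrier. ■
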